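\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bo}{\mathbf{T}}
\newcommand{\sbo}{\widehat{\mathbf{T}}}
\newcommand{\e}{\bm{1}}
\newcommand{\opt}{^{\star}}
\newcommand{\tr}{^{\top}}
\newcommand{\QL}{^{\mathrm{QL}}}
\newcommand{\hd}{\widehat{\bm{d}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}

\title{A Short Convergence Proof for Rank-One Value Iteration and Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
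We give short proofs of the two theorems of Kolarijani et al.\ (2025) stating that rank-one value iteration and rank-one Q-learning converge at least at the rates of their standard counterparts. Both proofs multiply the update by the inverse of its gain matrix. For planning, the result then follows because two quantities lie in the same interval. For learning, the update telescopes to an exact formula for the error in terms of the error of Q-learning on the same samples. This formula yields both almost sure convergence and the rate. The only probabilistic tool in the proof is the strong law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many algorithms for discounted Markov decision processes (MDPs) seek the fixed point of the Bellman operator~$\bo$ by applying a gain matrix to the residual $\bo(\bm v_k)-\bm v_k$. Value iteration (VI) uses the identity, and policy iteration uses $(\bm I-\gamma\bm P_k)^{-1}$, where $\gamma$ is the discount factor and $\bm P_k$ is the transition matrix of a greedy policy~\cite{Puterman}. Kolarijani et al.~\cite{R1} replace $\bm P_k$ by $\e\bm d_k\tr$ for a probability vector~$\bm d_k$. Their \emph{rank-one VI} (R1-VI) thus solves
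\begin{equation}\label{eq:implicit}
(\bm I-\gamma\e\bm d_k\tr)(\bm v_{k+1}-\bm v_k)=\bo(\bm v_k)-\bm v_k,\qquad k=0,1,\ldots,
\end{equation}
and their \emph{rank-one Q-learning} (R1-QL) makes the same change to Q-learning (QL)~\cite{Watkins}. Their main results state that R1-VI converges linearly with rate~$\gamma$ \cite[Thm.~3.3]{R1}, and that R1-QL converges almost surely, at least at the rate of QL \cite[Thm.~4.2]{R1}.

Corrections along the all-one vector go back to the error bounds of MacQueen~\cite{MacQueen} and Porteus~\cite{Porteus}. Other directions and higher ranks are treated in~\cite{Bertsekas,DDVI}. The analysis in~\cite{R1} follows the scalar offset between each rank-one algorithm and its standard version through six lemmas. For R1-QL, it splits the offset into two recursions and invokes two stochastic approximation results of Tsitsiklis~\cite{Tsitsiklis}. The planning theorem can alternatively be deduced by first establishing MacQueen's bounds and then showing that the span of the residual contracts; both ingredients are in \cite[Sec.~6.6]{Puterman}. The closest later work is that of Lee~\cite{Lee}, who shows for Q-value iteration with a \emph{fixed} weight vector that the next error does not depend on the constant component of the current one. Lee derives a rate from a switching-system model and its joint spectral radius, and does not treat the adaptive weights of~\cite{R1}.

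\medskip\noindent\textbf{Contribution.}
We work with the implicit form~\eqref{eq:implicit}, which removes the need for any recursion for the offset. Specifically,
\begin{itemize}
\item[(1)] we prove the convergence of R1-VI by a one-step estimate of its error, without an auxiliary sequence or a bound on the residual (Theorem~\ref{thm:VI});
\item[(2)] we prove the convergence and the rate of R1-QL from one telescoping identity, valid on every sample path (Lemma~\ref{lem:identity} and Theorem~\ref{thm:QL}). No martingale or stochastic approximation theorem is used, not even for the convergence of QL itself.
\end{itemize}
Several ingredients are borrowed. Span contraction is classical \cite[Sec.~6.6]{Puterman}, and the observation that the rank-one and standard iterates differ by a constant vector is from~\cite{R1}. The telescoping is the device that identifies stochastic Newton--Raphson with a least-squares estimate in linear problems; see~\cite{Zap}. Subtracting a weighted mean from the Bellman update, as happens in~\eqref{eq:step} below, is the idea behind relative Q-learning~\cite{Relative}. To our knowledge, the identity of Lemma~\ref{lem:identity} is new.

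\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:mdp} fixes the setting. Sections~\ref{sec:VI} and~\ref{sec:QL} state the results for planning and learning. Section~\ref{sec:ex}, on which the two theorems do not depend, examines their sharpness, and Section~\ref{sec:lim} discusses limitations. The proofs are in Appendix~\ref{app}.

\medskip\noindent\textbf{Notations.}
The probability vectors on a finite set $\set X$ form the set $\Delta(\set X)$. We write $\bm I$ for the identity matrix and $\e$ for the all-one vector, and call the multiples of $\e$ \emph{constant}. The extreme entries of $\bm x$ are $\min\bm x$ and $\max\bm x$, and its \emph{span} is $\spn(\bm x):=\max\bm x-\min\bm x$.

\section{Optimal control of MDPs}\label{sec:mdp}

Let $\set S$ and $\set A$ be finite sets of states and actions, $P$ a transition kernel, $\bm c\in\R^{\set S\times\set A}$ a cost, and $\gamma\in(0,1)$. The optimal value function $\bm v\opt$ is the fixed point of
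\[
[\bo(\bm v)](s):=\min_{a\in\set A}\Big\{\bm c(s,a)+\gamma\sum_{s^+\in\set S}P(s^+|s,a)\,\bm v(s^+)\Big\}.
\]
In the learning problem, one observes for each pair $(s,a)$ independent samples $\widehat s^{\,+}_k(s,a)\sim P(\cdot|s,a)$, $k\ge0$. They define the empirical Bellman operators
\[
[\sbo_k(\bm q)](s,a):=\bm c(s,a)+\gamma\min_{a^+\in\set A}\bm q\big(\widehat s^{\,+}_k(s,a),a^+\big).
\]
The optimal Q-function $\bm q\opt$ is the solution of $\mathbb E[\sbo_k(\bm q\opt)]=\bm q\opt$. With the step-size $1/(k+1)$ of \cite[Alg.~2]{R1}, synchronous QL reads
\begin{equation}\label{eq:QL}
(k+1)\,\bm q\QL_{k+1}=k\,\bm q\QL_k+\sbo_k(\bm q\QL_k).
\end{equation}

We use two elementary facts. First, for $\mathbf H=\bo$ or $\mathbf H=\sbo_k$, we have entrywise
\begin{equation}\label{eq:range}
\gamma\min(\bm x-\bm y)\,\e\ \le\ \mathbf H(\bm x)-\mathbf H(\bm y)\ \le\ \gamma\max(\bm x-\bm y)\,\e .
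\end{equation}
Indeed, these bounds hold for each function $\bm x\mapsto b+\gamma\inner{\bm p}{\bm x}$ with $\bm p$ a probability vector, and every entry of $\mathbf H$ is a minimum of such functions. In particular, $\mathbf H$ is a $\gamma$-contraction for $\norm{\cdot}$, and $\mathbf H(\bm x+t\e)=\mathbf H(\bm x)+\gamma t\e$ for $t\in\R$. Second, for every probability vector~$\bm d$,
\begin{equation}\label{eq:gain}
(\bm I-\gamma\e\bm d\tr)\big(\bm I+\tfrac{\gamma}{1-\gamma}\e\bm d\tr\big)=\bm I,
\qquad
(1-\gamma)\norm{\bm x}\le\norm{(\bm I-\gamma\e\bm d\tr)\bm x},
\end{equation}
because $\inner{\bm d}{\e}=1$ and $|\inner{\bm d}{\bm x}|\le\norm{\bm x}$.

\section{Rank-one value iteration (R1-VI)}\label{sec:VI}

From any $\bm v_0\in\R^{\set S}$, R1-VI \cite[Alg.~1]{R1} computes
\begin{equation}\label{eq:R1VI}
\bm v_{k+1}=\bo(\bm v_k)+\tfrac{\gamma}{1-\gamma}\inner{\bm d_k}{\bo(\bm v_k)-\bm v_k}\,\e ,
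\end{equation}
which is equivalent to~\eqref{eq:implicit} by~\eqref{eq:gain}. Its weights are $\bm d_k=\bm P_k\tr\bm d_{k-1}$, where $\bm d_{-1}\in\Delta(\set S)$ and $\bm P_k$ is the transition matrix of a greedy policy for~$\bm v_k$. Hence $\bm d_k\in\Delta(\set S)$, and the following result contains \cite[Thm.~3.3]{R1}.

\begin{Thm}[Convergence of R1-VI]\label{thm:VI}
For arbitrary $\bm d_0,\bm d_1,\ldots\in\Delta(\set S)$, the iterates~\eqref{eq:R1VI} satisfy
\[
\norm{\bm v_k-\bm v\opt}\le\frac{\gamma^k}{1-\gamma}\,\spn(\bm v_0-\bm v\opt),\qquad k\ge1.
\]
\end{Thm}

\section{Rank-one Q-learning (R1-QL)}\label{sec:QL}

From any $\bm q_0\in\R^{\set S\times\set A}$ and $\hd_{-1}\in\Delta(\set S\times\set A)$, R1-QL \cite[Alg.~2]{R1} computes
\begin{equation}\label{eq:R1QL}
\hd_k=\frac{k\,\hd_{k-1}+\bm f_k}{k+1},\qquad
\bm q_{k+1}=\bm q_k+\frac1{k+1}\big(\bm I+\tfrac{\gamma}{1-\gamma}\e\hd_k\tr\big)\big(\sbo_k(\bm q_k)-\bm q_k\big).
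\end{equation}
Here $\bm f_k$ is obtained by moving each mass $\hd_{k-1}(s,a)$ to the pair formed by $\widehat s^{\,+}_k(s,a)$ and an action minimizing $\bm q_k$ at that state. Thus $\bm f_k$ and $\hd_k$ are probability vectors, and the normalization step in~\cite{R1} has no effect. We use no other property of~$\bm f_k$.

Run QL from $\bm q\QL_0=\bm q_0$ on the same samples, and put
\[
\bm z_k:=\bm q\QL_k-\bm q\opt,\qquad \eps_k:=\norm{\bm z_k},\qquad \bar\eps_k:=\frac1k\sum_{j=0}^{k-1}\eps_j .
\]

\begin{Lem}[Error identity]\label{lem:identity}
On every sample path and for every $k\ge1$,
\[
(\bm I-\gamma\e\hd_{k-1}\tr)(\bm q_k-\bm q\opt)=\bm z_k-\frac\gamma k\sum_{j=0}^{k-1}\inner{\bm f_j}{\bm z_j}\,\e .
\]
\end{Lem}

The statement of \cite[Thm.~4.2]{R1} leaves the notion of rate informal. We call a positive sequence $(r_k)$ an \emph{admissible rate} if $k^\theta r_k$ is eventually nondecreasing for some $\theta\in(0,1)$. Examples are the powers $k^{-b}$ with $0<b<1$, with or without logarithmic factors. Section~\ref{sec:ex} shows that this class covers the rates of~\eqref{eq:QL}, and that the comparison with QL would be false for unrestricted sequences.

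\begin{Thm}[Convergence of R1-QL]\label{thm:QL}
On every sample path, the iterates~\eqref{eq:R1QL} satisfy
\begin{equation}\label{eq:compare}
\norm{\bm q_k-\bm q\opt}\le\frac{\eps_k+\gamma\bar\eps_k}{1-\gamma},\qquad k\ge1 .
\end{equation}
They converge to $\bm q\opt$ almost surely. They also inherit every admissible rate of QL: if $\eps_k=\ord(r_k)$ on a sample path, or in $L^p$ for some $p\ge1$, then $\norm{\bm q_k-\bm q\opt}=\ord(r_k)$ in the same sense.
\end{Thm}

\begin{Rem}[Comparison with the original proof]
The argument in \cite[App.~A.4]{R1} concludes with almost sure convergence and does not estimate the rate. It also takes $\hd_k$ outside an expectation over the samples of iteration~$k$, although $\hd_k$ is computed from those samples, so that step needs a further estimate. This issue does not arise in Lemma~\ref{lem:identity}, which is purely algebraic.
\end{Rem}

\section{Explicit rates and examples}\label{sec:ex}

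\noindent\textbf{Planning.}
The constant in Theorem~\ref{thm:VI} is optimal. Take two states, one action, zero cost, and the transition matrix $\bm P$ that swaps the states, so that $\bm v\opt=\bm 0$. If $\bm v_0=\bm d_{-1}=(1,0)\tr$, then $\bm d_k=\bm P^{k+1}\bm v_0$, and substitution in~\eqref{eq:R1VI} gives $\bm v_k=\gamma^k(\bm P^k\bm v_0+\frac{\gamma}{1-\gamma}\e)$ for $k\ge1$. Hence $\norm{\bm v_k}=\gamma^k/(1-\gamma)$.

\medskip\noindent\textbf{Learning.}
The next lemma describes the rates to which Theorem~\ref{thm:QL} applies. Upper bounds of this kind are due to Szepesv\'ari~\cite{Szepesvari}; see~\cite{Zap,Relative} for related lower bounds.

\begin{Lem}[Rates of QL]\label{lem:rates}
The iteration~\eqref{eq:QL} has the following properties.
\begin{itemize}
\item[(i)] Almost surely $\eps_k=\ord(r_k)$, where
\[
r_k=\begin{cases}
k^{-(1-\gamma)}, & \gamma>1/2,\\
(\log k)\sqrt{(\log\log k)/k}, & \gamma=1/2,\\
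\sqrt{(\log\log k)/k}, & \gamma<1/2.
\end{cases}
\]
\item[(ii)] On no sample path is $\eps_k=o(k^{-(1-\gamma)})$ for both initializations $\bm q_0$ and $\bm q_0+\e$.
\item[(iii)] If some entry of $\sbo_0(\bm q\opt)$ has positive variance, then almost surely $\eps_k$ is not $\ord(k^{-1/2})$.
\end{itemize}
\end{Lem}

The rates in (i) are admissible, so R1-QL attains them as well. By (ii), every power rate that QL guarantees for all initializations is admissible. By (iii), the same is true for each single initialization unless the noise at $\bm q\opt$ vanishes.

In the noiseless case, QL may hit $\bm q\opt$ exactly while R1-QL does not. Take one state and two actions with $\bm c=(0,1)\tr$, so that $\bm q\opt=\bm c$, and let $\bm q_0=(1,0)\tr$. Then $\bm z_0=(1,-1)\tr$, $\bm f_0=(0,1)\tr$, and $\bm z_k=\bm 0$ for $k\ge1$. Lemma~\ref{lem:identity} gives
\[
\bm q_k-\bm q\opt=\frac{\gamma}{(1-\gamma)k}\,\e,\qquad k\ge1 .
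\]
Thus~\eqref{eq:compare} holds with equality. In particular, the term $\bar\eps_k$ cannot be dropped, and some restriction on $(r_k)$ in Theorem~\ref{thm:QL} is necessary.

\section{Limitations and future research directions}\label{sec:lim}

Like the analysis in~\cite{R1}, the proofs here do not use that the weights approximate a stationary distribution, and they do not quantify the acceleration observed there. Lemma~\ref{lem:identity} may help with this question, since it is exact and cancellation is lost only in passing to~\eqref{eq:compare}.

The telescoping relies on two features of R1-QL: all entries are updated at once, and $\hd_k$ is averaged with the same step-size as~$\bm q_k$. Asynchronous variants, and variants with other rules for $\hd_k$, need a different argument.

\appendix

\section{Technical Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:VI}}

Let $\bm e_k:=\bm v_k-\bm v\opt$. Adding $(\bm I-\gamma\e\bm d_k\tr)\bm e_k$ to both sides of~\eqref{eq:implicit} gives
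\[
(\bm I-\gamma\e\bm d_k\tr)\,\bm e_{k+1}=\big(\bo(\bm v_k)-\bm v\opt\big)-\gamma\inner{\bm d_k}{\bm e_k}\,\e .
\]
The interval $[\gamma\min\bm e_k,\gamma\max\bm e_k]$ contains $\gamma\inner{\bm d_k}{\bm e_k}$ and, by~\eqref{eq:range}, every entry of $\bo(\bm v_k)-\bm v\opt$. So the right-hand side has both span and norm at most $\gamma\spn(\bm e_k)$. The left-hand side has span $\spn(\bm e_{k+1})$ and, by~\eqref{eq:gain}, norm at least $(1-\gamma)\norm{\bm e_{k+1}}$. Therefore $\spn(\bm e_{k+1})\le\gamma\spn(\bm e_k)$ for all $k$, and
\[
(1-\gamma)\norm{\bm e_{k+1}}\le\gamma\spn(\bm e_k)\le\gamma^{k+1}\spn(\bm e_0),
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:identity}}

Let $\bm e_k:=\bm q_k-\bm q\opt$ and $\bm M_k:=k(\bm I-\gamma\e\hd_{k-1}\tr)$. By~\eqref{eq:gain}, the two updates in~\eqref{eq:R1QL} become
\[
\bm M_{k+1}-\bm M_k=\bm I-\gamma\e\bm f_k\tr,\qquad
\bm M_{k+1}(\bm e_{k+1}-\bm e_k)=\sbo_k(\bm q_k)-\bm q_k .
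\]
Apply the first to $\bm e_k$ and add the second:
\begin{equation}\label{eq:step}
\bm M_{k+1}\bm e_{k+1}-\bm M_k\bm e_k=\sbo_k(\bm q_k)-\bm q\opt-\gamma\inner{\bm f_k}{\bm q_k-\bm q\opt}\,\e .
\end{equation}
Since $\sbo_k(\bm q+t\e)=\sbo_k(\bm q)+\gamma t\e$, the right-hand side, with $\bm f_k$ held fixed, is unchanged when a constant vector is added to~$\bm q_k$. Moreover, $\bm q_k-\bm q\QL_k$ is constant by induction: a QL step keeps a constant difference constant, and an R1-QL step is a QL step plus a constant vector. We may therefore replace $\bm q_k$ by $\bm q\QL_k$ on the right of~\eqref{eq:step}, and~\eqref{eq:QL} gives
\[
\bm M_{k+1}\bm e_{k+1}-\bm M_k\bm e_k=(k+1)\bm z_{k+1}-k\bm z_k-\gamma\inner{\bm f_k}{\bm z_k}\,\e .
\]
As $\bm M_0=\bm 0$, summation yields $\bm M_k\bm e_k=k\bm z_k-\gamma\sum_{j<k}\inner{\bm f_j}{\bm z_j}\e$. Divide by~$k$. \qed

\subsection{Proof of Theorem~\ref{thm:QL}}

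Taking norms in Lemma~\ref{lem:identity} and using~\eqref{eq:gain} gives~\eqref{eq:compare}.

\smallskip\noindent\emph{Convergence.}
By~\eqref{eq:compare}, it suffices that $\eps_k\to0$ almost surely. This is the classical convergence of QL, which has a short proof for the present step-size. Let $\bm w_k:=\frac1k\sum_{j<k}(\sbo_j(\bm q\opt)-\bm q\opt)$. Summing~\eqref{eq:QL} gives $\bm q\QL_k=\frac1k\sum_{j<k}\sbo_j(\bm q\QL_j)$, so the contraction property yields
\begin{equation}\label{eq:noise}
\norm{\bm z_k-\bm w_k}\le\gamma\bar\eps_k,\qquad\text{and hence}\qquad \eps_k\le\norm{\bm w_k}+\gamma\bar\eps_k .
\end{equation}
Each entry of $\bm w_k$ is an average of bounded, centered, i.i.d.\ variables, so $\bm w_k\to\bm 0$ almost surely by the strong law of large numbers. On such a path, induction in~\eqref{eq:noise} bounds every $\eps_k$ by $\max\{\eps_0,\sup_j\norm{\bm w_j}/(1-\gamma)\}$. Thus $L:=\limsup_k\eps_k$ is finite, and~\eqref{eq:noise} gives $L\le\gamma L$. Hence $L=0$.

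\smallskip\noindent\emph{Rate.}
Choose $C$ and $J\ge1$ such that, for $j\ge J$, we have $\eps_j\le Cr_j$ and $j^\theta r_j$ is nondecreasing. Then $1/k=\ord(r_k)$, and for $k>J$,
\[
\bar\eps_k\le\frac1k\sum_{j<J}\eps_j+\frac{Cr_k}{k}\sum_{j=J}^{k-1}\Big(\frac kj\Big)^{\theta}
\le\frac1k\sum_{j<J}\eps_j+\frac{Cr_k}{1-\theta}=\ord(r_k).
\]
Now apply~\eqref{eq:compare}. For the $L^p$ statement, apply Minkowski's inequality to~\eqref{eq:compare} and repeat this estimate with the $L^p$-norm of $\eps_j$ in place of~$\eps_j$. \qed

\subsection{Proof of Lemma~\ref{lem:rates}}

We use the law of the iterated logarithm~\cite{HW}: the partial sums $S_k$ of centered i.i.d.\ variables with finite variance $\sigma^2$ satisfy $\limsup_k|S_k|/\sqrt{2k\log\log k}=\sigma$ almost surely.

(i) By~\eqref{eq:noise}, the sums $B_k:=k\bar\eps_k$ satisfy $B_{k+1}\le(1+\gamma/k)B_k+\norm{\bm w_k}$, with $B_1=\eps_0$. Since $\prod_{i=j+1}^{k-1}(1+\gamma/i)\le(k/j)^\gamma$ for $1\le j<k$, we obtain
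\[
\bar\eps_k\le k^{\gamma-1}\Big(2\eps_0+\sum_{j=1}^{k-1}j^{-\gamma}\norm{\bm w_j}\Big).
\]
Almost surely $\norm{\bm w_j}=\ord(\sqrt{(\log\log j)/j})$. In the three cases, the sum is therefore $\ord(1)$, $\ord(\log k\,\sqrt{\log\log k})$, and $\ord(k^{1/2-\gamma}\sqrt{\log\log k})$, respectively. Substitute in~\eqref{eq:noise}.

(ii) By~\eqref{eq:QL}, the two runs differ at iteration $k$ by $\prod_{j=1}^k\big(1-\frac{1-\gamma}{j}\big)\e$. This product is asymptotic to a positive multiple of $k^{-(1-\gamma)}$.

(iii) If $\eps_k=\ord(k^{-1/2})$, then~\eqref{eq:noise} gives $\norm{\bm w_k}\le\eps_k+\gamma\bar\eps_k=\ord(k^{-1/2})$. By the law of the iterated logarithm, this event has probability zero. \qed

\end{document}
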